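\documentclass[a4paper,number,preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\T}{^{\top}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}

\title{The Price of Linearity and Sparsity in Minimax\\
$L_q$-Gain Control of Positive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimax Linear Regulator (LR) of a positive system is static, linear and
sparse, and it minimizes the $L_1$-induced gain under nonnegative and
state-bounded disturbances. This work determines how much of that optimality
remains for the $L_q$-induced gain with $q>1$, which includes the $H_\infty$
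and peak-to-peak criteria. The plants satisfy the Metzler condition of the LR
framework and have finite optimal cost. Their scalar output is a strictly
positive linear running cost. The answer depends on a condition number
$\kappa$ that compares the running cost with the cost-to-go. The LR is optimal
up to a generalized Kantorovich constant $\Gamma_q(\kappa)\le\kappa^{1-1/q}$,
and this constant is exact.

No other linear or sparse design improves the worst-case order
$\kappa^{1-1/q}$. For every $\kappa\ge122$ we construct a three-state water
network in which a static nonlinear feedback has gain at most $9$, while every
admissible linear controller, even a dynamic, time-varying or noncausal one,
has gain at least an absolute constant times $\kappa^{1-1/q}$. In a larger
network the same lower bound holds for all admissible nonlinear controllers
with the sparsity of the LR.
\end{abstract}

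\end{frontmatter}

\section{Introduction}
\subsection{Motivation}

Optimal controllers for large networks are most useful when they are simple
and need only local measurements. For positive systems with linear cost and
elementwise input bounds, dynamic programming produces such controllers without
any structure being imposed~\cite{Rantzer22,LiRantzer}. The same happens in the
minimax problem of~\cite{GTR}. Gurpegui, Jeeninga, Tegling and
Rantzer~\cite{GJTR} develop the continuous-time theory with two disturbances,
one nonnegative and one bounded by the state. Their Linear Regulator (LR) is a
static linear feedback that has the sparsity of the input constraint and
minimizes the $L_1$-induced gain among all policies.

The $L_1$ gain measures the total effect of a disturbance and ignores its
timing. In a water network, such as the one in~\cite[Sec.~5]{GJTR}, it does not
distinguish a flood from a slow release of the same volume. One would therefore
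like to extend the result to the $L_2$ and $L_\infty$ gains. There are good
reasons to expect that this is possible. All induced gains of a stable positive
linear time-invariant system with one input and one output
coincide~\cite{Rantzer15}. Structured static feedback for positive systems can
be optimized by convex programming in $L_2$~\cite{TanakaLangbort} and in
$L_\infty$~\cite{Briat}. For a class of monotone bilinear systems, constant
controls minimize the induced power norm~\cite{Dhingra}. We show that the
extension nevertheless fails for every $q>1$, and we find the size of the
failure.

Nonlinear feedback is known to outperform linear feedback in other settings.
Stoorvogel~\cite{Stoorvogel} gives an example for the peak-to-peak gain of a
linear plant. Blanchini and Megretski~\cite{BlanchiniMegretski} give an
uncertain time-varying plant that can be stabilized by nonlinear but not by
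linear state feedback; see also~\cite{Shakouri} for constant uncertainty. For
uncertainty described by integral quadratic constraints, nonlinear feedback
often brings no advantage~\cite{PUS}. These results do not settle the question
for the LR class, where a static linear feedback is already robustly
stabilizing and exactly optimal for $q=1$. To our knowledge, no gap was
previously known in this class, for either linear or sparse controllers.

Under Assumption~\ref{ass} below, and with the condition number $\kappa$
of~\eqref{kappa}, the paper makes four contributions.
\begin{enumerate}[C1.]
\item The worst-case ratio between the $L_q$ gain of the LR and the optimal
gain is found exactly. It is $(\kappa+1)/(2\sqrt\kappa)$ for $q=2$ and $\kappa$
for $q=\infty$, and it never exceeds $\kappa^{1-1/q}$
(Theorem~\ref{thm_upper}, Proposition~\ref{prop_exact}).
\item For every $\kappa\ge122$ there is a plant with three states and one
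control input on which all admissible linear controllers lose a factor of
order $\kappa^{1-1/q}$ (Theorem~\ref{thm_lower}$(ii)$).
\item On a larger plant, all admissible sparse controllers lose the same order.
They may be nonlinear and dynamic, and each actuator may read the measurements
of a prescribed number of other actuators (Theorem~\ref{thm_lower}$(iii)$).
\item On both plants, one explicit static nonlinear policy has gain at most $9$
for all $q$. Besides local measurements it uses two broadcast scalars
(Theorem~\ref{thm_lower}$(i)$).
\end{enumerate}

\subsection{Problem Setup}\label{sec_setup}

As in~\cite{GJTR}, the plant is
\begin{equation}\label{plant}
\begin{aligned}
&\dot x=Ax+Bu+Fw+Hv,\qquad x(0)=0,\qquad z=s\T x+r\T u,\\
&|u|\le Ex,\qquad |v|\le Gx,\qquad w\ge0,
\end{aligned}
\end{equation}
where $x(t)\in\RR^n$, $u(t)\in\RR^m$, the matrices $E,F,G$ are nonnegative, and
$F\neq0$.

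\begin{ass}\label{ass}
The matrix $A-|B|E-|H|G$ is Metzler, $s>E\T|r|$, and some $p\ge0$ solves the
Isaacs equation
\begin{equation}\label{HJI}
0=s+A\T p-E\T|r+B\T p|+G\T|H\T p|.
\end{equation}
\end{ass}

This is the finite-value case of~\cite[Thm.~3]{GJTR}, with no penalty on $v$
and with a strict cost inequality. Necessarily $p>0$, since $p_i=0$ would make
row $i$ of~\eqref{HJI} positive. The LR is the policy
\[
\mu_K(x)=-Kx,\qquad K\in\diag(\sign(r+B\T p))E,
\]
where $\sign(0)=[-1,1]$. Fix such a $K$ and define the \emph{condition number}
\begin{equation}\label{kappa}
\kappa=\frac{\beta}{\alpha},\qquad
\alpha=\min_i\frac{(s-K\T r)_i}{p_i},\qquad
\beta=\max_i\frac{(s-K\T r)_i}{p_i}.
\end{equation}
Thus $\alpha$ and $\beta$ are the smallest and largest rates at which the
cost-to-go $p\T x$ is paid out under the LR.

To make the lower bounds general, we let a \emph{controller} be any map $\mu$
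from state signals to input signals. Causality is not required. A
\emph{closed-loop trajectory} is a solution of the differential equation
in~\eqref{plant} with $u=\mu(x)$, $w\ge0$ and $|v|\le Gx$. The controller is
\emph{admissible} if
\begin{enumerate}[(a)]
\item for every $w\ge0$ and every measurable diagonal $\Delta(t)$ with
$|\Delta(t)|\le I$, there is a closed-loop trajectory with this $w$ and with
$v=\Delta Gx$;
\item every closed-loop trajectory satisfies $|u|\le Ex$.
\end{enumerate}
The input constraint is thus imposed only along closed-loop trajectories. The
$L_q$-induced gain and its optimal value are
\[
\gamma_q(\mu)=\sup\frac{\|z\|_q}{\|w\|_q},\qquad
\gamma_q^*=\inf_{\mu\text{ admissible}}\gamma_q(\mu),
\]
where the supremum is over closed-loop trajectories with $0<\|w\|_q<\infty$.

A controller is \emph{linear} if the map $\mu$ is linear. This includes
centralized, dynamic and time-varying controllers of any order. It is
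\emph{$d$-sparse} if there is an undirected graph on the inputs, with all
degrees at most $d$, such that the signal $u_i$ depends only on those signals
$x_j$ for which $E_{kj}>0$ with $k=i$ or $k$ adjacent to $i$. The dependence
may be nonlinear, dynamic and time-varying. The LR is linear and $0$-sparse.

\subsection{Notation and Preliminaries}\label{sec_prelim}

Inequalities and absolute values are elementwise. State signals are locally
Lipschitz on $[0,\infty)$ and vanish at $0$. All other signals are measurable
and locally bounded, and relations between them hold almost everywhere. We
write $\|\cdot\|_q$ for the $q$-norm of a vector or a signal, $q'$ for the
exponent with $1/q+1/q'=1$, $*$ for convolution, and $1_J$ for the indicator of
a set $J$.

Along a trajectory that satisfies all constraints in~\eqref{plant}, we can
write $u=-D(t)Ex$ and $v=\Delta(t)Gx$ with diagonal $|D|,|\Delta|\le I$. The
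matrix $A-BDE+H\Delta G$ is Metzler, so $x\ge0$. A globally Lipschitz static
policy with $|\mu(x)|\le Ex$ on $\RR^n_+$ is admissible. Indeed, the closed
loop then has a unique solution for each $(w,\Delta)$, and the Metzler
condition makes $\RR^n_+$ invariant.

Our plants are specified by flows confined to intervals $[k_1x_j,k_2x_j]$. Such
a flow stands for $\frac12(k_1+k_2)x_j$ plus a component of $u$ or $v$ that is
bounded by $\frac12(k_2-k_1)x_j$. The Metzler condition then says that the
smallest possible coefficient of $x_j$ in $\dot x_i$ is nonnegative for
$i\ne j$. Row $j$ of~\eqref{HJI} says that the coefficient of $x_j$ in
$z+p\T\dot x$ vanishes when it is minimized over the control flows and
maximized over the disturbance flows.

\section{The $L_q$-induced Gain of the Linear Regulator}

For $1\le q<\infty$ let $\sigma=(\kappa^q-1)/(\kappa-1)$, with $\sigma=q$ if
$\kappa=1$. Then $1+\sigma(\rho-1)$ is the chord of $\rho^q$ over $[1,\kappa]$.
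Define
\begin{equation}\label{Gamma}
\Gamma_q(\kappa)=\max_{1\le\rho\le\kappa}
\frac{\bigl(1+\sigma(\rho-1)\bigr)^{1/q}}{\rho},\qquad
\Gamma_\infty(\kappa)=\kappa .
\end{equation}
The number $\Gamma_q(\kappa)^q$ is the generalized Kantorovich constant. The
use of the chord in the proof below is the standard way to prove inequalities
of Kantorovich type~\cite{FMPS}.

\subsection{Upper Bound}

\begin{thm}\label{thm_upper}
Let Assumption~\ref{ass} hold and let $1\le q\le\infty$. Then
\begin{equation}\label{sandwich}
\|F\T p\|_{q'}\le\gamma_q^*\le\gamma_q(\mu_K)\le
\Gamma_q(\kappa)\,\|F\T p\|_{q'} .
\end{equation}
\end{thm}

\begin{rem}\label{rem_Gamma}
One finds $\Gamma_1(\kappa)=1$ and
$\Gamma_2(\kappa)=(\kappa+1)/(2\sqrt\kappa)$. On $[1,\kappa]$ the chord lies
below $\kappa^{q-1}\rho$, as is seen at the endpoints. Hence
$\Gamma_q(\kappa)\le\kappa^{1-1/q}$.
\end{rem}

\begin{rem}
For $q=1$, \eqref{sandwich} recovers the $L_1$ optimality in~\cite{GJTR}.
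Taking for $F$ a unit vector then shows that $p$ is unique. If $G=0$, the LR
gives a time-invariant closed loop whose impulse response is nonnegative with
integral $p\T F$. Young's inequality then shows that the left-hand bound
in~\eqref{sandwich} is attained for all $q$, in line with~\cite{Rantzer15}. Any
loss is therefore caused by the interplay of the two disturbances.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
Put $\omega=p\T Fw$. As in~\cite{GJTR}, equation~\eqref{HJI} gives
\begin{equation}\label{identity}
\begin{aligned}
\frac{d}{dt}p\T x+z-\omega={}&\bigl[(r+B\T p)\T u+|r+B\T p|\T Ex\bigr]\\
&-\bigl[|H\T p|\T Gx-p\T Hv\bigr],
\end{aligned}
\end{equation}
and both brackets are nonnegative under the constraints.

Let $\mu$ be admissible. Choose a constant $\Delta\in\diag(\sign(H\T p))$ and
$w=\bar w1_{[0,T]}$ with $0\ne\bar w\ge0$. The second bracket vanishes. Since
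$z\ge(s-E\T|r|)\T x$, there is a constant $C>0$, depending only on the plant,
with $p\T x\le Cz$. Let $Z(t)=\int_0^tz$ and $\bar\omega=p\T F\bar w$.
Integrating~\eqref{identity} gives $C\dot Z+Z\ge\bar\omega t$ on $[0,T]$, and
so $Z(T)\ge\bar\omega(T-C)$. By H\"older's inequality,
\[
\frac{\|z\|_q}{\|w\|_q}\ge\frac{T^{-1/q'}Z(T)}{T^{1/q}\|\bar w\|_q}
\ge\Bigl(1-\frac CT\Bigr)\frac{p\T F\bar w}{\|\bar w\|_q}.
\]
Letting $T\to\infty$ and maximizing over $\bar w$ proves the first inequality
in~\eqref{sandwich}. The second holds because the LR is admissible.

Under the LR the first bracket in~\eqref{identity} vanishes. Thus
$Y=\alpha p\T x$ satisfies
\begin{equation}\label{scalar}
Y\le z\le\kappa Y,\qquad \dot Y\le\alpha(\omega-z),\qquad Y(0)=0 .
\end{equation}
For $q=\infty$ this yields $Y\le\|\omega\|_\infty$ and
$z\le\kappa\|\omega\|_\infty$. For $q<\infty$, convexity and~\eqref{Gamma} give
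\begin{align*}
\rho^q&\le1+\sigma(\rho-1)&&\text{for }1\le\rho\le\kappa,\\
1+\sigma(\rho-1)&\le\Gamma_q(\kappa)^q\rho^q&&\text{for all }\rho\ge0 .
\end{align*}
Moreover, \eqref{scalar} implies
$\int_0^T(z-\omega)Y^{q-1}\le-Y(T)^q/(\alpha q)\le0$. Therefore
\begin{align*}
\int_0^Tz^q&\le\int_0^T\bigl(\sigma zY^{q-1}-(\sigma-1)Y^q\bigr)\\
&\le\int_0^T\bigl(\sigma\omega Y^{q-1}-(\sigma-1)Y^q\bigr)
\le\Gamma_q(\kappa)^q\int_0^T\omega^q .
\end{align*}
The last inequality in~\eqref{sandwich} follows from
$\|\omega\|_q\le\|F\T p\|_{q'}\|w\|_q$.
\end{proof}

\subsection{Exactness of the Constant}

\begin{prop}\label{prop_exact}
Let $\kappa>1$ and $1<q\le\infty$. Over all three-state plants that satisfy
Assumption~\ref{ass} and have condition number $\kappa$, the supremum of
$\gamma_q(\mu_K)/\gamma_q^*$ equals $\Gamma_q(\kappa)$.
\end{prop}

\begin{proof}
Theorem~\ref{thm_upper} gives the upper bound. For the converse, let
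$\lambda\ge\max\{1,1/(\kappa-1)\}$ and consider
\begin{align*}
\dot x_1&=w-x_1-g+\lambda x_2-f, & \dot x_2&=g-(1+\lambda)x_2,\\
\dot x_3&=(1-1/\lambda)f-\kappa x_3, & z&=x_1+x_2+\kappa x_3,
\end{align*}
with disturbance flow $g\in[0,\lambda x_1]$ and control flow
$f\in[0,\lambda x_2]$. Assumption~\ref{ass} holds with
$p=(1,\lambda/(1+\lambda),1)\T$, and the LR is $f=\lambda x_2$. The ratios
in~\eqref{kappa} are $1$, $1+1/\lambda$ and $\kappa$, so the condition number
is $\kappa$. The policy $f=0$ gives $\dot z=w-z$, whence $\gamma_q^*=1$.

Now apply the LR. Shift time so that the plant starts at $-T$, and take $g=0$
for $t<0$ and $g=\lambda x_1$ for $t>0$. Let $\rho(t)=1$ for $t<0$ and
$\rho(t)=\kappa$ for $t>0$. Fix a bounded $w$. As $\lambda\to\infty$, the
states $x_1$ and $x_2$ stay bounded and tend to zero at each $t>0$. For $t>0$
the sum $V=x_1+x_2+x_3$ satisfies
$\dot V=w-\kappa V+(\kappa-1)x_1+(\kappa-2)x_2$. Hence $z\to\rho Y_T$ at each
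$t\ne0$, where
\[
\dot Y_T=w-\rho Y_T,\qquad Y_T(-T)=0 .
\]
By lower semicontinuity of the norm,
$\liminf_{\lambda\to\infty}\gamma_q(\mu_K)\ge\|\rho Y_T\|_q/\|w\|_q$. For
$q=\infty$ and $w=1$ this ratio is at least $\kappa(1-e^{-T})$, which tends to
$\kappa$.

For $q<\infty$, the maximum in~\eqref{Gamma} is attained at some
$\rho_*\in(1,\kappa)$. Put $Y(t)=e^{(\rho_*-\rho(t))t}$ and $w=\rho_*Y$. Then
$\dot Y=w-\rho Y$, and $Y_T\to Y$ pointwise as $T\to\infty$. Since $Y$ decays
at both ends of the real line, $\int_\RR(\rho_*-\rho)Y^q=0$. The chord equals
$\rho^q$ at $1$ and at $\kappa$, so
\[
\int_\RR(\rho Y)^q=\int_\RR\bigl(1+\sigma(\rho-1)\bigr)Y^q
=\bigl(1+\sigma(\rho_*-1)\bigr)\int_\RR Y^q
=\Gamma_q(\kappa)^q\int_\RR w^q .
\]
Fatou's lemma, applied as $T\to\infty$, completes the proof.
\end{proof}

In this plant the loss can be avoided by choosing another static gain. The next
section gives plants in which no linear or sparse controller avoids it.

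\section{Limitations of Linear and Sparse Controllers}

\subsection{A Water-flow Network with Recirculation}

Let $0<\eps\le1/60$, let $m\ge1$ be a power of two, and put
$\lambda=1+\log_2m$. Rain $w$ falls into a reservoir with content $y$. The
reservoir discharges into a canal system, which is a complete binary tree with
$\lambda$ levels and $m$ leaves. Its sections are indexed by binary words $\nu$
and have contents $c_\nu$. Each leaf $i$ feeds a basin with content $b_i$. The
network $\mathcal N(\eps,m)$ has $n=3m$ states and dynamics
\begin{equation}\label{network}
\begin{aligned}
\dot y&=w-g+\textstyle\sum_i(b_i-f_i), &
\dot c_\emptyset&=g-\lambda c_\emptyset,\\
\dot c_{\nu0}&=a_\nu-\lambda c_{\nu0}, &
\dot c_{\nu1}&=\lambda c_\nu-a_\nu-\lambda c_{\nu1},\\
\dot b_i&=a_i-b_i, & z&=\textstyle\sum_if_i+\eps V .
\end{aligned}
\end{equation}
Here $\nu$ runs over the inner sections, $i$ runs over the leaves, and $V$ is
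the sum of all states. The disturbance flows are
\begin{equation}\label{dist_constr}
\eps y\le g\le y,\qquad 0\le a_\nu\le\lambda c_\nu
\quad\text{for all sections }\nu,
\end{equation}
and the control flows are
\begin{equation}\label{ctrl_constr}
\eps b_i\le f_i\le b_i .
\end{equation}
The disturbance thus sets the discharge, routes it through the tree, and
decides how much leaks away at the leaves. Actuator $i$ releases $f_i$ and
pumps the remaining outflow of its basin back to the reservoir. The output is
the total release plus a storage cost.

The Metzler condition and $s>E\T|r|$ are immediate. Assign to the reservoir, to
a section at level $j$ (the root has level $1$), and to a basin the respective
entries
\[
2+2\eps,\qquad 1+\eps+(\lambda+1-j)\eps/\lambda,\qquad 1+\eps
\]
of $p$. The coefficients in $z+p\T\dot x$ are then optimized by $g=\eps y$,
$a_i=\lambda c_i$ at the leaves, and $f_i=b_i$. With these choices they all
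vanish, whatever the inner flows are. So Assumption~\ref{ass} holds and the LR
is $f_i=b_i$. Furthermore $\beta=1$ and $\alpha=\eps/(2+2\eps)$, that is,
\[
\kappa=2+2/\eps .
\]

\begin{thm}\label{thm_lower}
Let $\kappa\ge122$, $\eps=2/(\kappa-2)$ and $1\le q\le\infty$, and let $m$ be a
power of two. The following statements hold for $\mathcal N(\eps,m)$.
\begin{enumerate}[(i)]
\item With $b=\sum_ib_i$, the static policy
\begin{equation}\label{policy}
f_i=b_i\min\{1,\eps V/b\}\qquad(f_i=0\text{ if }b=0)
\end{equation}
is admissible and has $L_q$-induced gain at most $9$.
\item Every admissible linear controller $\mu$ satisfies
\begin{equation}\label{lower}
\gamma_q(\mu)\ge\frac1{60}\Bigl(\frac{\kappa}{250}\Bigr)^{1-1/q}.
\end{equation}
\item If $m\ge(d+1)\eps^{-3}$, then every admissible $d$-sparse controller
satisfies~\eqref{lower}.
\end{enumerate}
\end{thm}

\begin{rem}
Statement $(ii)$ includes $m=1$, where the plant has three states. Statement
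$(iii)$ requires fewer than $(d+1)\kappa^3$ states. For fixed $\kappa$ and large
$m$, it allows each actuator to read a constant fraction of all the basins.
\end{rem}

Since the LR is both linear and sparse, Theorems~\ref{thm_upper}
and~\ref{thm_lower} and Remark~\ref{rem_Gamma} determine the price of either
restriction up to an absolute constant.

\begin{cor}\label{cor_price}
Let $\kappa\ge122$ and $1\le q\le\infty$. Let $\mathcal C$ be the class of
admissible linear controllers, or the class of admissible $d$-sparse
controllers for a fixed $d\ge0$. Then
\[
\frac1{540}\Bigl(\frac{\kappa}{250}\Bigr)^{1-1/q}\le
\sup\frac{\inf_{\mu\in\mathcal C}\gamma_q(\mu)}{\gamma_q^*}
\le\kappa^{1-1/q},
\]
where the supremum is over all plants that satisfy Assumption~\ref{ass} and
have condition number $\kappa$.
\end{cor}

\subsection{The Nonlinear Policy}

Policy~\eqref{policy} caps the total release at $\eps V$. It resembles the flow
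regulators used to smooth traffic in communication networks~\cite{Cruz}, with a
cap proportional to the stored volume. The cap rules out bursts, and it remains
to show that the network still drains at a rate of order $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm_lower}$(i)$]
On $\RR^n_+$ the policy satisfies~\eqref{ctrl_constr}, because $V\ge b$. It is
continuous there, and its partial derivatives are bounded by $2$ on each of the
cones $b\le\eps V$ and $b\ge\eps V$. So it is Lipschitz. Extended to $\RR^n$
through $x\mapsto\max\{x,0\}$, it is admissible by Section~\ref{sec_prelim}.

Let $C_j$ be the total content of level $j$, let
$\eta=\sum_i(\lambda c_i-a_i)\ge0$ be the leakage, and let
$f=\sum_if_i=\min\{b,\eps V\}$. Then
\begin{align*}
\dot V&=w-f-\eta, & \dot b&=\lambda C_\lambda-\eta-b,\\
\dot C_1&=g-\lambda C_1, & \dot C_j&=\lambda(C_{j-1}-C_j)\quad(j\ge2).
\end{align*}
Put $\psi_0=\eps y$ and $\psi_j=\min\{\lambda C_j,\eps V\}$ for
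$1\le j\le\lambda$. We claim that
\begin{equation}\label{psi}
\begin{aligned}
\dot\psi_j&\ge\lambda(\psi_{j-1}-\psi_j)-\eps(f+\eta),\qquad 1\le j\le\lambda,\\
\dot f&\ge\psi_\lambda-f-\eta-\eps(f+\eta).
\end{aligned}
\end{equation}
Where $\lambda C_j<\eps V$, the first inequality holds because the inflow to
level $j$ is at least $\psi_{j-1}$. Almost everywhere on the complement,
$\dot\psi_j=\eps\dot V\ge-\eps(f+\eta)$ and $\psi_{j-1}\le\eps V=\psi_j$. The
second inequality follows in the same way from the cases $b<\eps V$ and
$b\ge\eps V$.

Define
\[
S=f+\frac1\lambda\sum_{j=1}^\lambda\psi_j,\qquad
U=\sum_{j=1}^\lambda\frac{\lambda+1-j}{\lambda}C_j,\qquad
W=4V-2S+\eps U .
\]
Since $0\le S\le2\eps V$ and $0\le U\le V$, we have
$4(1-\eps)V\le W\le(4+\eps)V$. Summing~\eqref{psi} gives
$\dot S\ge\eps y-(1+2\eps)(f+\eta)$. Also
$\dot U=g-\sum_jC_j\le y-\sum_jC_j$. Using $f\ge\eps b$, we obtain
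\begin{align*}
\dot W&\le4w-\eps y-\eps\textstyle\sum_jC_j-(2-4\eps)(f+\eta)\\
&\le4w-\eps V\le4w-\frac{\eps}{4+\eps}W .
\end{align*}
By Young's inequality, $\eps\|W\|_q\le4(4+\eps)\|w\|_q$. Finally
$z\le2\eps V\le\eps W/(2-2\eps)$, so the gain is at most
$2(4+\eps)/(1-\eps)<9$.
\end{proof}

\subsection{Pulse Responses of Linear and Sparse Controllers}

Statements $(ii)$ and $(iii)$ have a common proof, which rests on two lemmas.
The first shows that neither kind of controller can use the reservoir level.
For a linear controller this is forced by the input constraint.

A \emph{plan} is a tuple $(g_i)$, indexed by the leaves, of bounded nonnegative
signals with compact support in $[1,\infty)$. The signal $g_i$ is the part of
the discharge that is destined for basin $i$, and we write $\bar g=\sum_ig_i$.
Let $\pi$ be the convolution of $\lambda$ copies of $\lambda e^{-\lambda t}$ and
one copy of $e^{-t}$. It is a probability density on $[0,\infty)$ with mean
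$2$. Hence every bounded signal $h\ge0$ satisfies
\begin{equation}\label{transit}
0\le\int_0^t(h-\pi*h)
=\int_0^th(\tau)\Bigl(\int_{t-\tau}^\infty\pi\Bigr)d\tau\le2\sup_{[0,t]}h .
\end{equation}
Write states as $x=(y,\mathbf c,\mathbf b)$. The \emph{response} of $\mu$ to a
plan is defined by
\begin{equation}\label{response}
b_i=\pi*g_i,\qquad f_i=\tfrac12(1+\eps)b_i+\mu(0,0,\mathbf b)_i .
\end{equation}

\begin{lem}\label{lem_plan}
Let $\mu$ be admissible and either linear or $d$-sparse, and fix a plan. Then
its response satisfies~\eqref{ctrl_constr}. Moreover, let $y$ be locally
Lipschitz with $y(0)=0$, and let $g$ be a signal such that
\begin{equation}\label{feasible}
\max\{\bar g,\eps y\}\le g\le y,\qquad
w:=\dot y+g-\textstyle\sum_i(b_i-f_i)\ge0 .
\end{equation}
Then $y$, $g$, $w$ and the response are part of a closed-loop trajectory.
\end{lem}

\begin{proof}
We start with the second assertion. Split $g$ into the parts $g_i$ and the
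surplus $g-\bar g\ge0$. Route $g_i$ to leaf $i$ and on into basin $i$. Route
the surplus to any leaf and let it leak away. By superposition, each $c_\nu$ is
a sum of nonnegative contributions from these parts, and $a_\nu$ is the outflow
of some of them. Thus~\eqref{dist_constr} holds and $b_i=\pi*g_i$. It remains
to prove that
\begin{equation}\label{blind}
\mu(y,\mathbf c,\mathbf b)=\mu(0,0,\mathbf b).
\end{equation}
This is clear for a sparse controller, because $Ex$ involves only the basins.

Let $\mu$ be linear. Call a solution of~\eqref{network}--\eqref{ctrl_constr}
with $w\ge0$ \emph{dry} if $a_i=0$ at all leaves. We claim that $\mu$ vanishes
on the state signal of any dry solution. Apply~(a) with its rain and with a
$\Delta$ that reproduces its flows and equals $-1$ at the leaves. The resulting
closed-loop trajectory has empty basins, so $u=0$ by~(b). It solves the same
linear differential equation as the dry solution and therefore coincides with
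it. This proves the claim.

Put $\xi(t)=\int_0^t|\dot y|$. There is a dry solution $(\xi,\mathbf c',0)$
with discharge $\xi$, all $a_\nu=0$, and rain $\dot\xi+\xi\ge0$. The signal
$(\xi+y,\mathbf c'+\mathbf c,0)$ is also a dry solution. It has discharge
$\xi+g$, the inner flows chosen above, and rain $\dot\xi+\dot y+\xi+g\ge0$.
Subtracting the two gives $\mu(y,\mathbf c,0)=0$, which proves~\eqref{blind}.

For the first assertion, take
$g(t)=y(t)=\int_0^t(\|\bar g\|_\infty+\sum_i|b_i-f_i|)$. Since $\bar g=0$ on
$[0,1)$, condition~\eqref{feasible} holds. So the response is part of a
closed-loop trajectory, and~(b) gives~\eqref{ctrl_constr}.
\end{proof}

The second lemma shows that responses to unit pulses can be superposed. A
sparse controller need not be additive, but it acts additively on pulses that
are sent to actuators that cannot see each other. Let $\chi_k=1_{[k,k+1)}$ for
integers $k\ge1$.

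\begin{lem}\label{lem_pulse}
Let $\mu$ be as in Theorem~\ref{thm_lower}$(ii)$ or $(iii)$. There are numbers
$\theta_k\in[\eps,1]$, $k\ge1$, with the following property. For all
nonnegative integers $n_k$ with $\sum_kn_k\le\eps^{-2}$, there are a plan and
signals $\phi_k$ such that
\[
\bar g=\sum_kn_k\chi_k,\qquad \sum_if_i=\sum_kn_k\phi_k,
\]
and
\[
0\le\phi_k\le\pi*\chi_k,\qquad \theta_k\le\int_0^\infty\phi_k\le2\theta_k .
\]
\end{lem}

\begin{proof}
Let $\phi_{ik}$ be the release $f_i$ in response to the plan whose only nonzero
entry is $g_i=\chi_k$. By Lemma~\ref{lem_plan},
$\eps\,\pi*\chi_k\le\phi_{ik}\le\pi*\chi_k$, so $\int\phi_{ik}\in[\eps,1]$. By
the same lemma, an empty basin releases nothing under any plan.

If $\mu$ is linear, send all pulses to one basin $i$, and take
$\phi_k=\phi_{ik}$ and $\theta_k=\int\phi_{ik}$.

Let $\mu$ be $d$-sparse. The intervals $[j\eps,(j+1)\eps)$ with
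$1\le j\le\lfloor1/\eps\rfloor$ cover $[\eps,1]$. For each $k$, one of them
contains $\int\phi_{ik}$ for all $i$ in a set $I_k$ of at least
$\eps m\ge(d+1)\eps^{-2}$ basins. Let $\theta_k$ be its left endpoint. Assign
the pulses one at a time to distinct and pairwise nonadjacent basins, using a
basin of $I_k$ for each copy of $\chi_k$. This is possible because there are at
most $\eps^{-2}$ pulses and each choice excludes at most $d+1$ basins.

An actuator $i$ that receives $\chi_k$ observes $b_i=\pi*\chi_k$ and empty
neighboring basins. These are exactly its observations when that pulse is sent
alone, so it releases $\phi_{ik}$. Let $\phi_k$ be the average of these $n_k$
signals, or any $\phi_{ik}$ with $i\in I_k$ if $n_k=0$.
\end{proof}

\subsection{The Adversarial Disturbance}

The disturbance fills the reservoir slowly and then multiplies the discharge by
a factor of order $1/\eps$. A time-varying controller may hold back water
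during some periods. To account for this, time is measured by the amount that
the controller releases.

\begin{proof}[Proof of Theorem~\ref{thm_lower}$(ii)$ and $(iii)$]
\emph{Choice of signals.} Partition $[1,\infty)$ into consecutive blocks of
unit intervals $[k,k+1)$, ending each block as soon as its numbers $\theta_k$
sum to at least $3$. Each block has sum less than $4$, and hence an integer
length of at most $4/\eps$. Let $\ell$ be the smallest length that occurs
infinitely often, and put
\[
M=\lfloor1/(60\eps)\rfloor\ge1 .
\]
There are consecutive blocks $J_0,\dots,J_M$ whose lengths satisfy
$\ell_j\ge\ell$ for all $j$ and $\ell_M=\ell$. Set
\[
w=\sum_{j=0}^{M-1}\frac{60}{\ell_j}1_{J_j},\qquad
\bar g=\sum_{j=1}^{M-1}1_{J_j}+M1_{J_M}.
\]
The signal $\bar g$ consists of at most $8M/\eps\le\eps^{-2}$ unit pulses. Take
the plan provided by Lemma~\ref{lem_pulse}. Its totals $b=\pi*\bar g$ and
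$f=\sum_if_i$ satisfy $0\le f\le b$. Define $y$ and $g$ by
\begin{equation}\label{yeq}
\dot y=w-g+b-f,\qquad g=\max\{\bar g,\eps y\},\qquad y(0)=0 .
\end{equation}

\emph{Feasibility.} We show that $y\ge\bar g$. This implies~\eqref{feasible},
so that Lemma~\ref{lem_plan} yields a closed-loop trajectory.

By~\eqref{transit} and~\eqref{yeq}, $y\le\int w=60M\le1/\eps$. Hence $g=\bar g$
on $J_1\cup\dots\cup J_M$. Before $J_1$ we have $\bar g=b=f=0$ and $y\ge0$. At
the left endpoint $t_1$ of $J_1$,
\[
y(t_1)=60\,\frac{1-e^{-\eps\ell_0}}{\eps\ell_0}\ge\frac{60}{1+\eps\ell_0}\ge12 .
\]
For $t\in J_1\cup\dots\cup J_M$,
\[
y(t)=y(t_1)+\int_{t_1}^tw-\int_0^t(\bar g-b)-\int_0^tf .
\]
Each $\phi_k$ vanishes before time $k$, and the integrals of the $\phi_k$ in
one block sum to at most $8$. Together with~\eqref{transit}, this gives
\[
y(t)\ge12+60(j-1)-2-8j\ge1\qquad\text{for }t\in J_j,\ 1\le j<M,
\]
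and, for $t\in J_M$,
\[
y(t)\ge12+60(M-1)-2M-8(M-1)-8M=42M-40\ge M .
\]
After $J_M$ we have $\bar g=0$, and $y$ stays nonnegative because $b\ge f$.
Thus $y\ge\bar g$ at all times.

\emph{The gain.} Let $\Phi$ be the sum of the $\phi_k$ in block $J_M$. Then
$z\ge f\ge M\Phi$, $\int\Phi\ge3$ and $\Phi\le\pi*1_{J_M}$. The function
$\pi*1_{J_M}$ vanishes before $J_M$. By~\eqref{transit}, its integral after
$J_M$ is at most $2$. Consequently $\int_{J_M}z\ge M$. H\"older's inequality
and $\ell_j\ge\ell$ now give
\[
\|z\|_q\ge M\ell^{-1/q'},\qquad \|w\|_q\le60\,M^{1/q}\ell^{-1/q'} .
\]
Hence $\gamma_q(\mu)\ge M^{1-1/q}/60$. Since
$M\ge1/(120\eps)=(\kappa-2)/240\ge\kappa/250$, this proves~\eqref{lower}.
\end{proof}

The disturbance in this proof does not depend on $q$. If the closed loop has a
unique solution for each $(w,\Delta)$, as it does for the usual causal
controllers, then the constructed trajectory is that solution.

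\section{Example: Three-tank Network}

The constants in~\eqref{lower} have not been optimized. For static gains the
mechanism can be seen directly, with better constants. When $m=1$ the network
is
\[
\dot y=w-g+b-f,\qquad \dot c=g-c,\qquad \dot b=a-b,\qquad z=f+\eps(y+c+b),
\]
with $\eps y\le g\le y$, $0\le a\le c$ and $\eps b\le f\le b$.

Consider $f=\theta b$ with $\theta\in[\eps,1]$. The LR corresponds to
$\theta=1$. Under $w=1$, $g=\eps y$ and $a=c$, the reservoir level converges to
$1/(\eps\theta)$. Suppose that the disturbance switches to $g=y$ when the level
is $y_0$. At time $t$ after the switch,
\[
y\ge y_0e^{-t},\qquad c\ge y_0te^{-t},\qquad b\ge\tfrac12y_0t^2e^{-t}.
\]
Taking $t=2$ and letting $y_0\to1/(\eps\theta)$ shows that the peak-to-peak
gain is at least $2e^{-2}/\eps$. This bound does not depend on $\theta$: a
smaller gain releases a smaller fraction of a proportionally fuller reservoir.

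For $\eps=10^{-3}$ the LR has $L_1$ gain $2.002$, but its peak-to-peak gain
exceeds $270$, as does that of every other $\theta$. The piecewise linear
policy $f=\min\{b,\eps(y+c+b)\}$ keeps all induced gains below $9$.

\section{CONCLUSIONS}

In the minimax LR framework with both types of disturbance, the optimality of
linear feedback and of sparse feedback is specific to the $L_1$ gain. Under
Assumption~\ref{ass}, each restriction has a worst-case price of order
$\kappa^{1-1/q}$ in the $L_q$ gain. This is $\sqrt\kappa$ for $H_\infty$ control
and $\kappa$ for peak-to-peak control. The LR itself attains this order, with
the exact constant $\Gamma_q(\kappa)$. In terms of $\kappa$, its worst-case
guarantee can therefore be improved by at most an absolute factor within either
class. Since $\kappa$ is read off from the solution of the Isaacs equation, it
also gives an inexpensive certificate of near-optimality for a given plant.

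The exact constant in Corollary~\ref{cor_price} remains open, as does the
smallest number of states needed for the sparse lower bound. Another open
problem is the systematic synthesis of policies such as~\eqref{policy} for
general plants.

\end{document}
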